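\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\TV}{d_{TV}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\diag}{\operatorname{diag}}
\newtheorem{Lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\title{Analytic inference from multistage samples via resampling:\\ the largest i.i.d.\ subsample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inverse sampling turns a clustered survey sample into independent observations, but the known algorithms return no more observations than there are sampled clusters. We determine how many can be obtained when an error vanishing in total variation is allowed. For self-weighting multistage designs, the answer is the number of sampled elements divided by the largest generalized design effect. A simple resampling procedure attains this size up to an arbitrarily small fraction, and no procedure can exceed it. The observations may take values in any standard Borel space, no smoothness is assumed, and the first-stage design need not have high entropy. For the normal random effects model the optimal size is Kish's effective sample size. Any test or confidence set for i.i.d.\ data can be applied to the subsample, with the same asymptotic level, power and coverage. The proof shows that a pooled multistage sample remembers its clusters only through its counts in the cells of a partition.
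\end{abstract}

\section{Introduction}\label{s1}

Analytic inference concerns the superpopulation that has generated a finite population. Most statistical methods are devised for i.i.d.\ observations from that superpopulation, and survey data are not of this kind. Two ways around the difficulty have been followed.

The first is to rebuild each method under the sampling design. Functional central limit theorems for weighted empirical processes are proved in \cite{BLR} and \cite{HW}. In \cite{CDI}, Conti and Di Iorio justify a resampling scheme for Hadamard-differentiable superpopulation parameters under high entropy designs; see \cite{CMMA} for descriptive inference. Outside such classes of statistics, every method needs a new argument. For instance, \cite{CDI} obtains no p-values for the hypothesis of marginal independence, because the scheme cannot resample under that hypothesis.

The second way is to resample so that the design is undone. \emph{Inverse sampling}, introduced in \cite{HOS} and developed in \cite{RSB}, draws a subsample that is unconditionally a simple random sample. Within-cluster resampling \cite{HSW} rests on a similar idea. Every i.i.d.\ method then becomes available, but clustering makes the price high. From $n$ clusters of $b$ elements these algorithms return at most $n$ observations, and no exact algorithm can do better (Remark \ref{exact}). Averaging over many subsamples recovers efficiency for smooth estimators \cite{RSB}, but the average is no longer an i.i.d.\ statistic.

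Survey practice suggests that the sample is worth much more. Kish \cite{Kish} assigns to it the effective size
\begin{equation}\label{kish}
\frac{nb}{1+(b-1)\rho},
\end{equation}
where $\rho$ is the intraclass correlation. For $b=20$ and $\rho=0.05$ this exceeds $10n$. However, (\ref{kish}) only matches the variance of one mean. Likewise, the generalized design effects of Rao and Scott \cite{RS} only compare two covariance matrices. Neither says that so many independent observations can be produced.

We prove that they can. Let $n\bar b$ be the expected number of sampled elements, and let $\delta$ be the largest generalized design effect, defined in (\ref{delta}). There is a subsample of nearly $n\bar b/\max(1,\delta)$ elements whose \emph{joint law} approaches, in total variation, that of an i.i.d.\ sample from the superpopulation. Conversely, no procedure can exceed $n\bar b/\delta$, even if it may generate artificial values. The two bounds coincide unless the variable of interest has finite support. They involve the first-stage design only through its first order inclusion probabilities.

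The subsample necessarily contains many elements from the same cluster. The main step is to show that, once cluster labels are erased, this can be detected only through the counts in the cells of a partition. The counts are then corrected by a random allocation of the subsample to the cells.

Erasing labels is known to bring a sample close to an i.i.d.\ one in two related settings: broken samples of pairs \cite{BH}, and randomly permuted independent observations \cite{HNW}. Here clusters have any bounded size and are selected by a dependent design, and the remaining discrepancy has to be removed. Our use of a small i.i.d.\ component to hide the rest of the data is analogous to the privacy blanket of \cite{BBGN}. Matching the law of a sufficient statistic and regenerating the data from it is a standard device in the comparison of experiments; see \cite{AGHSV}. Resampling \emph{independent} weighted data so as to imitate a target law is studied in \cite{TSPP} and \cite{BP}. We deal instead with dependence, and confine ourselves to self-weighting designs. The results are asymptotic, and no rates are claimed.

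Section \ref{s2} contains the assumptions, and Section \ref{s3} the results on the pooled sample. The resampling procedure is described in Section \ref{s4}, and the main result is stated in Section \ref{s5}. Applications are in Section \ref{s6}. Proofs are gathered in the Appendix.

\section{Assumptions and basics}\label{s2}

The population consists of $N$ primary sampling units (PSUs). The design variables $T_i$ of PSU $i$ are known for the whole population, and $\bT=(T_1,\dots,T_N)$. The values that would be recorded if PSU $i$ were selected form a counting measure $\xi_i$ on a space $\mathcal Y$. Thus $\xi_i$ includes the randomness of all later stages of sampling. We write $|\xi|$ for the number of points of $\xi$, and $\xi(\chi)$ for the sum of a function $\chi$ over them. The first-stage sample is $s$, with inclusion indicators $D_i$.

\begin{itemize}
\item[H1.] The pairs $(T_i,\xi_i)$ are i.i.d.\ with law $H$. Both $\mathcal Y$ and the range of $T$ are standard Borel spaces. Moreover $|\xi|\le b$ for a known integer $b$, and $\E|\xi|>0$.
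\item[H2.] The size variable is $X_i=g(T_i)$, with $g$ known, positive and bounded. As $N\to\infty$, we have $n\to\infty$ and $f_N=n/N\to f\ge0$, where $f\sup g<\E X$.
\item[H3.] The sample $s$ has size $n$, and its law given the population depends only on $\bT$. Its inclusion probabilities are $\pi_i=nX_i/\sum_jX_j$ whenever all these numbers are at most $1$.
\item[H4.] In that case, for a constant $L$ and all real $z_1,\dots,z_N$,
\[
\V\Big(\sum_iD_iz_i\ \Big|\ \bT\Big)\le L\sum_i\pi_iz_i^2 .
\]
\end{itemize}
Put $W=X/\E X$, and define
\begin{equation}\label{target}
\bar b=\E[W|\xi|],\qquad F(A)=\E[W\xi(A)]/\bar b .
\end{equation}
A design is \emph{self-weighting} if each element of a selected PSU is observed with probability proportional to $1/X_i$. Then $F$ is the superpopulation distribution of an element. The main examples are selection of PSUs proportionally to size followed by a fixed take of $b$ elements, and equal probability sampling of whole clusters of unequal sizes. Our target is always (\ref{target}).

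The symbol $\|\cdot\|$ denotes the norm of $L^2(F^j)$, for the appropriate $j$, and $F\chi=\int\chi\,dF$. The $j$-th factorial moment measure of $\xi$ assigns to $A\subset\mathcal Y^j$ the expected number of ordered $j$-tuples of distinct elements whose values lie in $A$.

\begin{itemize}
\item[H5.] Given $T=t$, the $j$-th factorial moment measure of $\xi$ has a density $a_{t,j}$ with respect to $F^j$, and
\[
\E\|a_{T,1}\|^2<\infty,\qquad \E\int a_{T,j}^{\,j/(j-1)}\,dF^j<\infty\quad(2\le j\le b).
\]
\end{itemize}

By the Sen--Yates--Grundy formula, H4 holds with $L=2$ for every fixed size design with $\pi_{ij}\le\pi_i\pi_j$, such as rejective, Sampford and pivotal sampling. Our conclusions are unaffected by a change of design that vanishes in total variation. They therefore also cover the high entropy designs of \cite{CDI}. Ordinary systematic sampling does not satisfy H4.

Assumption H5 involves no smoothness. It always holds for categorical data with finitely many categories, and it holds for normal random effects (Corollary \ref{corkish}). It excludes exact ties of a continuous variable within a PSU.

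For $\chi\in L^2(F)$ let $v_\chi(t)=\E[\xi(\chi)\mid T=t]$, and
\begin{equation}\label{sigma}
\sigma^2(\chi)=\E\big[W\,\V(\xi(\chi)\mid T)\big]+f\,\E\big[W^2v_\chi(T)^2\big].
\end{equation}
If $F\chi=0$, then $\sigma^2(\chi)/(n\bar b^2)$ is the asymptotic variance of the mean of $\chi$ after fine post-stratification on $T$. As in \cite{CDI}, it is the sum of a sampling term and $f$ times a superpopulation term; for efficiency theory under complex designs see \cite{CM}. The mean of $n\bar b$ i.i.d.\ elements has variance $\|\chi\|^2/(n\bar b)$. The \emph{largest generalized design effect} is the largest ratio of the two:
\begin{equation}\label{delta}
\delta=\sup\big\{\sigma^2(\chi)/\bar b:\ F\chi=0,\ \|\chi\|\le1\big\}.
\end{equation}
Note that
\begin{equation}\label{sigma2}
\sigma^2(\chi)=\E[W\xi(\chi)^2]-\E[W(1-fW)v_\chi(T)^2]\le\E[W\xi(\chi)^2]\le b\bar b\|\chi\|^2,
\end{equation}
so $\delta\le b$. Moreover, $\sigma^2(\chi)-\bar b\|\chi\|^2$ is the quadratic form of the kernel
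\[
\E[Wa_{T,2}]-\E[W(1-fW)\,a_{T,1}\otimes a_{T,1}].
\]
Under H5 this kernel is square integrable, so the form tends to zero along any orthonormal sequence. Hence $\delta\ge1$ unless $F$ has finite support.

A \emph{scheme of size $m$} is a Markov kernel from the data $(\bT,s,(\xi_i)_{i\in s})$ to $\mathcal Y^m$. Its error $e_N(H)$ is the total variation distance between the law of its output under $H$ and $F^m$, with $F$ computed from $H$. We write $H_N\to H$ if $\sup|dH_N/dH-1|\to0$. A sequence of schemes is \emph{valid at $H$} if
\[
e_N(H_N)\to0\qquad\text{whenever }H_N\to H .
\]
The constant sequence is included. The other sequences rule out schemes that simply guess $F$.

\section{The pooled sample: asymptotic results}\label{s3}

Fix $\epsilon\in(0,1)$. Independently for each sampled PSU, we define its \emph{reduced} version $\xi_i^\circ$. With probability $1-\epsilon$ it equals $\xi_i$. With probability $\epsilon$ at most one element is kept, each element having probability $1/(2b)$ of being that one. The \emph{pool} is
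\[
\eta=\sum_{i\in s}\xi_i^\circ .
\]
It carries no PSU labels. Reduction leaves $F$ unchanged, and replaces $\bar b$ by $\bar b^\circ=(1-\epsilon+\epsilon/(2b))\bar b$.

Given a finite partition $\cC$ of $\mathcal Y$, let $\cR\eta$ be obtained by replacing each point of $\eta$ with an independent draw from $F(\cdot\mid C)$, where $C$ is the cell of that point. A sequence of finite partitions $\cC_N$ is \emph{exhaustive} for $F$ if every function in $L^2(F)$ is the limit in $L^2(F)$ of functions constant on the cells of $\cC_N$.

\begin{prop}\label{pool}
Under H1--H5 the following claims hold.

\noindent{\rm Claim 1 (Only the counts remember the clusters).} Let $(\cC_N)$ be exhaustive for $F$, and let $H_N\to H$. Under $H_N$, with $\cR$ defined from $\cC_N$ and the target of $H_N$,
\[
\TV\big(\mathcal L(\eta\mid\bT,s),\ \mathcal L(\cR\eta\mid\bT,s)\big)\to0\quad\text{in probability.}
\]

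\noindent{\rm Claim 2 (Contiguity).} Let $m=\lfloor cn\rfloor$ with $0<c<\bar b^\circ$, and draw $Z_1,\dots,Z_m$ from the pool by simple random sampling without replacement. Under $H$, if $F^m(A_m)\to0$ then $\Pr\{(Z_1,\dots,Z_m)\in A_m\}\to0$.
\end{prop}

In Claim 1 the partitions may be refined arbitrarily slowly. By Claim 2, every result on consistency or on rates of convergence in probability for i.i.d.\ data from $F$ holds for the survey, after an arbitrarily small fraction of its elements has been discarded. Limit distributions do not carry over, because the cell counts have the wrong covariance. The procedure of the next section corrects it.

\begin{rem}
Square integrability of $a_{t,2}$ cannot be dropped from Claim 2. Let $T$ be constant and $|\xi|=b$. On a fixed partition the standardized counts of $Z_1,\dots,Z_m$ are asymptotically normal. On centered functions, their covariance is the identity plus a fixed positive multiple of the discretized pair density. If no square integrable pair density exists, the Hilbert--Schmidt norm of this perturbation diverges as the partition is refined. The normal limit then becomes singular with respect to the limit for i.i.d.\ data.
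\end{rem}

\section{Resampling procedure: the algorithm}\label{s4}

Fix nested partitions $\cC^{(k)}$ of $\mathcal Y$, with at most $k$ cells, that together generate its $\sigma$-field. Fix similar partitions $\cS^{(k)}$ of the range of $T$. Put $k=\lfloor\log n\rfloor$, and write $\mathbf x^{\otimes2}=\mathbf x\mathbf x^\top$. The procedure has two phases, and the required size $m$ enters only the second.

\begin{itemize}
\item[Phase 1.]
\begin{enumerate}
\item Reduce the sampled PSUs and form the pool $\eta$.
\item Draw $U$ uniformly on $[1/2,1]$. Call a cell of $\cC^{(k)}$ rare if it contains less than a fraction $U/k^2$ of the pool. Merge all rare cells into the first cell that is not rare, and call the result $\cC$. Obtain post-strata $\cS$ from $\cS^{(k)}$ in the same way, using fractions of the sampled PSUs.
\item Let $\bz_i=(\xi_i^\circ(C))_{C\in\cC}$, and let $\bar\bz_S$ be its average over the sampled PSUs with $T_i\in S$. With $\omega_S=\sum_{i\le N:\,T_i\in S}\pi_i/n$, define $\hat b$ and the probability vector $\hat\bF$ by
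\[
\hat b\,\hat\bF=\sum_{S\in\cS}\omega_S\bar\bz_S .
\]
\item Let $\hat\bu_i=\bz_i-|\xi_i^\circ|\hat\bF$, and let $\hat\bv_i$ be the average of these vectors over the sampled PSUs in the post-stratum of $i$. Put
\[
\hat\Sigma=\frac1{n\hat b^2}\sum_{i\in s}\big\{(\hat\bu_i-\hat\bv_i)^{\otimes2}+\pi_i\hat\bv_i^{\otimes2}\big\}.
\]
\end{enumerate}
\item[Phase 2.]
\begin{enumerate}
\item With $\lambda=m+m^{2/3}$, draw a vector from the normal law
\begin{equation}\label{alloc}
N\Big(\lambda\hat\bF,\ \ \lambda\diag\hat\bF-\frac{\lambda^2}{n}\hat\Sigma\Big),
\end{equation}
and round its coordinates to the nearest integers $M_C$.
\item In each cell $C$ select $M_C$ elements of the pool by simple random sampling without replacement, ignoring the PSUs.
\item Return $m$ of the selected elements, chosen and ordered at random.
\end{enumerate}
\end{itemize}
If a step cannot be carried out, the output is arbitrary. The covariance in (\ref{alloc}) is what must be added to that of $\lambda\hat\bF$ to obtain the covariance of independent Poisson counts. The limit on $m$ comes from the requirement that it be positive definite.

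\section{Resampling procedure: theoretical properties}\label{s5}

\begin{prop}[Main result]\label{main}
Assume H1--H5, and let $c^*=\bar b/\max(1,\delta)$.

\noindent{\rm Claim 1 (Attainability).} If $0<c<(1-(b+2)\epsilon)c^*$, the procedure of Section \ref{s4} with $m=\lfloor cn\rfloor$ is valid at $H$.

\noindent{\rm Claim 2 (Optimality).} If $c>\bar b/\delta$, no sequence of schemes of size $\lfloor cn\rfloor$ is valid at $H$. This claim needs only H1--H3.

\noindent{\rm Claim 3 (Data-driven size).} Let $\hat\kappa$ be the largest eigenvalue of $(\diag\hat\bF)^{-1}\hat\Sigma$, and let $U'$ be an independent uniform variable on $[0,1]$. Let $\hat c$ be the largest of the numbers $(1-\epsilon)^{j+U'}$, $j\in\mathbb Z$, not exceeding $(1-\epsilon)\min(\hat b,1/\hat\kappa)$. Run Phase 2 with $m=\lfloor\hat cn\rfloor$. Whenever $H_N\to H$,
\[
\Pr\{m\ge(1-(b+5)\epsilon)c^*n\}\to1,
\]
and the output is within $o(1)$ in total variation of an i.i.d.\ sample from the target with an independent random size.
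\end{prop}

Since $\epsilon$ is arbitrary, $n\bar b/\delta$ is, to first order, the largest i.i.d.\ sample that the survey can yield whenever $F$ does not have finite support. In the remaining case $\delta$ may be smaller than one. Then $c^*$ is still optimal among subsamples, which cannot be larger than the sample.

\begin{cor}\label{corkish}
Let $T$ be constant, so that the sample consists of $n$ i.i.d.\ clusters, and let $|\xi|=b\ge2$. If $Y_1,Y_2$ are two distinct elements taken at random from a cluster, then
\[
\delta=1+(b-1)\rho_*,\qquad \rho_*=\sup_\chi\operatorname{corr}\big(\chi(Y_1),\chi(Y_2)\big).
\]
In the normal random effects model with intraclass correlation $0\le\rho<1$, H5 holds and $\rho_*=\rho$. The optimal size is then (\ref{kish}).
\end{cor}

\begin{rem}\label{exact}
Allowing a vanishing error is essential. In the setting of Corollary \ref{corkish}, let $H_u=(1-u)H_0+uH_1$, with $F_0(A)\ne F_1(A)$. The probability that a scheme returns a point of $A^m$ is a polynomial in $u$ of degree at most $n$, while $F_u(A)^m$ has degree $m$. A scheme with zero error for all $u$ therefore has $m\le n$.
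\end{rem}

\begin{rem}
The alternatives used for Claim 2 tilt the law of $\xi$ by a product over its elements. If the $b$ elements are i.i.d.\ given a PSU effect, they remain so after the tilt. The bound thus also applies when this nonparametric random effects structure is known.
\end{rem}

\section{Applications}\label{s6}

Let $Z_1,\dots,Z_m$ be the output of the procedure, under the conditions of Claim 1 of Proposition \ref{main}. The probability of any event concerning the output differs by at most $e_N\to0$ from its value for i.i.d.\ data. The bound is the same for all events, so no regularity of the statistic is needed.

\subsection{Confidence intervals for quantiles}

Let $F$ be a continuous distribution on the line, with $p$-quantile $q_p$. Uniformly in $p$ and $j<l$, the order statistics satisfy
\[
\Pr\{Z_{(j)}\le q_p<Z_{(l)}\}=\sum_{i=j}^{l-1}\binom mi p^i(1-p)^{m-i}+o(1).
\]
No density is required, and $p$ may tend to $0$ or $1$.

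\subsection{Testing for marginal independence}

Suppose that each element carries two characters, and that they are to be tested for independence under $F$. Apply a permutation test to the output, with any statistic. Under the hypothesis its p-value satisfies $\Pr\{p\le\alpha\}\le\alpha+e_N$ for every $\alpha$. Along alternatives $H_N\to H$, its power differs by $o(1)$ from that of the same test on $m$ i.i.d.\ observations.

This also supplies p-values for single-stage $\pi$ps designs such as those of \cite{CDI}, provided $\inf g>0$ and H5 holds. Retaining each sampled unit with probability $(\inf g)/X_i$ makes the design self-weighting, with $b=1$. A similar thinning applies to multistage designs with bounded unequal weights. In these cases Claim 2 refers to the thinned data only.

\section{Appendix}

Throughout, $K$ denotes constants that do not depend on $N$. Distances between random objects are distances between their laws. Let $\bar W=N^{-1}\sum_iW_i$, and let $\Omega_N$ be the event that $\bar W\ge1/2$ and $\max_inX_i/\sum_jX_j\le1$. By H2, $\Pr(\Omega_N)\to1$ whenever $H_N\to H$.

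\begin{Lemma}\label{ldesign}
Let $(T_i,z_i)$ be i.i.d., with $z_i$ in a separable Hilbert space, and let $s$ be independent of the $z_i$ given $\bT$. Under H2--H4,
\[
\E\Big[1_{\Omega_N}\sum_{i\in s}\|z_i\|\Big]\le2n\E[W\|z\|],\qquad
\E\Big[1_{\Omega_N}\Big\|\sum_{i\in s}z_i-n\E[Wz]\Big\|^2\Big]\le Kn\E[W\|z\|^2].
\]
If $z_i$ is a function of $T_i$, the second bound also holds for $\sum_i(D_i-\pi_i)z_i$.
\end{Lemma}

\begin{proof}
On $\Omega_N$ we have $\pi_i=f_NW_i/\bar W\le2f_NW_i$, which gives the first bound. Put $\bar z_i=\E[z_i\mid T_i]$ and $\mu=\E[Wz]$. Then
\[
\sum_{i\in s}z_i-n\mu=\sum_{i\in s}(z_i-\bar z_i)+\sum_i(D_i-\pi_i)\bar z_i+\frac{f_N}{\bar W}\sum_iW_i(\bar z_i-\mu).
\]
Given $(\bT,s)$, the first sum has independent centered terms. For the second, apply H4 to each coordinate in an orthonormal basis. The third has i.i.d.\ centered terms, and $W$ is bounded. Each of the three has second moment at most $Kn\E[W\|z\|^2]$ on $\Omega_N$.
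\end{proof}

Let $\Pi$ denote averaging, with respect to $F^j$, over products of cells of $\cC$. For $\Lambda>0$ and a function $h$ on $\mathcal Y^j$, define
\[
\cN_j(h)=\inf\big\{\Lambda^{-j/2}\|h'\|+\|h''\|_{L^1(F^j)}:\ h=h'+h''\big\}.
\]
This is a norm, and $\cN_j(\Pi h)\le\cN_j(h)$. The next lemma is the key estimate.

\begin{Lemma}\label{lkey}
Let $\xi_1,\dots,\xi_l$ be independent counting measures with at most $b$ points and factorial moment densities $a_{i,j}$. Put $r_{i,j}=\Pi a_{i,j}-a_{i,j}$. Let $\zeta$ be an independent Poisson process with intensity $\Lambda F$, and let $\eta^\dagger=\zeta+\sum_i\xi_i$. Then, with $K$ depending only on $b$,
\begin{align}
\TV(\eta^\dagger,\cR\eta^\dagger)\le K\Big\{&\Lambda^{-1/2}\Big\|\sum_ir_{i,1}\Big\|
+\Lambda^{-1}\sum_i\big(\|r_{i,2}\|+\|r_{i,1}\|\,\|a_{i,1}\|\big)\nonumber\\
&+\Lambda^{-3/2}\sum_i\|r_{i,1}\|\,\|a_{i,2}\|+\sum_i\sum_{j=3}^b\cN_j(a_{i,j})\Big\}.\label{key}
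\end{align}
\end{Lemma}

\begin{proof}
Let $\varphi$ be a function of a counting measure, with $|\varphi|\le1$. Let $\nabla_y\varphi$ be its increment when a point $y$ is added, and let $\nabla^j=\nabla_{y_1}\cdots\nabla_{y_j}$. The Fock space identity \cite[Theorem 1.1]{LP} states that
\[
\E\varphi(\zeta)^2=\sum_{j\ge0}\frac{\Lambda^j}{j!}\,\|\E\nabla^j\varphi(\zeta)\|^2 .
\]
If $\nu$ is the sum of $\zeta$ and an independent counting measure, it follows that $\|\E\nabla^j\varphi(\nu)\|\le\sqrt{j!}\,\Lambda^{-j/2}$. Also $|\nabla^j\varphi|\le2^j$. Therefore
\begin{equation}\label{dual}
\Big|\int h\,\E\nabla^j\varphi(\nu)\,dF^j\Big|\le K\cN_j(h),\qquad j\le b+1 .
\end{equation}
Adding a point $y$ acts on $\varphi$ as $1+\nabla_y$. Expand the product of these operators over the points of $\xi$. If $\xi$ is independent of $\nu$ and has factorial moment densities $a_j$, this gives
\begin{equation}\label{newton}
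\E\varphi(\nu+\xi)=\E\varphi(\nu)+\sum_{j=1}^b\frac1{j!}\int a_j\,\E\nabla^j\varphi(\nu)\,dF^j .
\end{equation}

Independently for each $i$, let $\xi_i^\tau$ be $\cR\xi_i$ with probability $\tau$, and $\xi_i$ otherwise. Its factorial moment densities are $a^\tau_{i,j}=(1-\tau)a_{i,j}+\tau\Pi a_{i,j}$. Put $\nu=\zeta+\sum_i\xi_i^\tau$, $\nu_i=\nu-\xi_i^\tau$ and $\Phi(\tau)=\E\varphi(\nu)$. Since $\cR\zeta$ has the law of $\zeta$, we have $\Phi(0)=\E\varphi(\eta^\dagger)$ and $\Phi(1)=\E\varphi(\cR\eta^\dagger)$. By the product rule and (\ref{newton}),
\[
\Phi'(\tau)=\sum_i\sum_{j=1}^b\frac1{j!}\int r_{i,j}\,\E\nabla^j\varphi(\nu_i)\,dF^j .
\]
By (\ref{dual}), a term with $j=2$ is at most $K\Lambda^{-1}\|r_{i,2}\|$ in absolute value, and a term with $j\ge3$ is at most $K\cN_j(a_{i,j})$.

The terms with $j=1$ must be summed before they are bounded. Applying (\ref{newton}) to $\nabla_y\varphi$, we find that their sum is
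\[
\int\Big(\sum_ir_{i,1}\Big)\E\nabla\varphi(\nu)\,dF-\sum_i\sum_{j=1}^b\frac1{j!}\int(r_{i,1}\otimes a_{i,j}^\tau)\,\E\nabla^{j+1}\varphi(\nu_i)\,dF^{j+1}.
\]
By (\ref{dual}), the first integral is at most $K\Lambda^{-1/2}\|\sum_ir_{i,1}\|$. The terms with $j=1,2$ are at most $K\Lambda^{-(j+1)/2}\|r_{i,1}\|\|a_{i,j}\|$. For $j\ge3$, apply (\ref{dual}) to $\nabla_y\varphi/2$ for each fixed $y$, and use $\int|r_{i,1}|\,dF\le2b$. This gives the bound $K\cN_j(a_{i,j})$. Integration over $\tau$ proves (\ref{key}).
\end{proof}

For $u\ge0$ with $\int u\,dF\le1$, let $\mathcal O(u)$ be the law of a counting measure with at most one point and intensity $uF$. This law is affine in $u$.

\begin{Lemma}\label{lpois}
Let $\zeta_0$ be a sum of independent counting measures with laws $\mathcal O(u_i)$, let $u=\sum_iu_i$, and let $\zeta$ be Poisson with intensity $\Lambda F$. With an absolute constant $K$,
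\[
\TV(\zeta_0,\zeta)\le K\Big\{\Lambda^{-1}\sum_i\|u_i\|^2+\Lambda^{-1/2}\|u-\Lambda\|\Big\}.
\]
\end{Lemma}

\begin{proof}
We use the following theorem of Roos \cite{Roos}. Take independent random vectors, the $i$-th being the $r$-th unit vector with probability $p_{ir}$ and zero with the remaining probability. Put $\lambda_r=\sum_ip_{ir}$. Then their sum is within total variation distance $K\sum_{i,r}p_{ir}^2/\lambda_r$ of a vector of independent Poisson variables with means $\lambda_r$, where $K$ is absolute.

Apply this to the counts on $\cC^{(k)}$, use the Cauchy--Schwarz inequality in each cell, and let $k\to\infty$. The distance between $\zeta_0$ and the Poisson process with intensity $uF$ is then at most $K\int\sum_iu_i^2/u\,dF$. The part of this integral over $\{u\ge\Lambda/2\}$ is at most $2\sum_i\|u_i\|^2/\Lambda$. On the complement the integrand is at most $u<\Lambda/2$, so by Chebyshev's inequality that part is at most $2\|u-\Lambda\|^2/\Lambda$.

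The Poisson processes with intensities $uF$ and $\Lambda F$ have Hellinger affinity $\exp(-\|\sqrt u-\sqrt\Lambda\|^2/2)$. Their distance is thus at most $\|u-\Lambda\|/\sqrt\Lambda$. We may assume that this number is at most $1$, and the lemma follows.
\end{proof}

\begin{Lemma}\label{lapprox}
Assume H1, H2 and H5, and let $H_N\to H$. Let $(\cC_N)$ be exhaustive for $F$, and $(\cS_N)$ for the law $S\mapsto\E[W1_{T\in S}]$. Compute the following quantities under $H_N$, with $f_N$ in place of $f$.
\begin{itemize}
\item[(i)] For $j=1,2$, $\E\|a_{T,j}\|^2$ is bounded and $\E\|\Pi a_{T,j}-a_{T,j}\|^2\to0$. Also $\inf_\alpha\E[W\|a_{T,1}-\alpha(T)\|^2]\to0$, where $\alpha$ ranges over $L^2(F)$-valued functions constant on the cells of $\cS_N$.
\item[(ii)] If $\liminf\Lambda/n>0$, then $n\,\E\,\cN_j(a_{T,j})\to0$ for $3\le j\le b$.
\item[(iii)] $\bar b$ tends to its value under $H$. The supremum in (\ref{delta}), restricted to functions constant on the cells of $\cC_N$, tends to the value of $\delta$ under $H$.
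\end{itemize}
\end{Lemma}

\begin{proof}
First let $H_N=H$. Part (i) follows from exhaustiveness, since finite sums of product functions are dense in the spaces involved. For (ii), split $h=a_{t,j}$ at the level $n^{j-1}$. Both
\[
n^{2-j}h^21\{h\le n^{j-1}\}\qquad\text{and}\qquad nh\,1\{h>n^{j-1}\}
\]
are bounded by $h^{j/(j-1)}$ and tend to zero pointwise. Dominated convergence and Jensen's inequality give (ii). Part (iii) holds because $\sigma^2$ is a bounded quadratic form, by (\ref{sigma2}).

Passing to $H_N$ multiplies $F$, $W$, the law of $T$, the conditional law of $\xi$ and the densities $a_{t,j}$ by factors that tend to $1$ uniformly. Part (i) persists because conditional expectations are best approximations in $L^2$, so that the approximants found under $H$ can be used again. Part (ii) persists with the same splitting sets. Finally, by (\ref{sigma2}), $F\chi$, $\|\chi\|$ and $\sigma^2(\chi)$ change by $o(1)$ uniformly on bounded subsets of $L^2(F)$. This gives (iii).
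\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{pool}}]
\emph{Claim 1.} All quantities refer to $H_N$. Fix $\gamma\in(0,1)$, a parameter used only in the proof. Given $T=t$, the one-element version of a PSU has law
\[
\mathcal O\big(a_{t,1}/(2b)\big)=\tfrac12\,\mathcal O(\gamma a_{t,1}/b)+\tfrac12\,\mathcal O\big((1-\gamma)a_{t,1}/b\big).
\]
We may therefore generate the pool with the help of i.i.d.\ Bernoulli$(\epsilon/2)$ labels $B_i$, independent of $(\bT,s)$. If $B_i=1$, then $\xi_i^\circ$ has law $\mathcal O(u_i)$, with $u_i=\gamma a_{T_i,1}/b$. If $B_i=0$, its factorial moment densities are $\beta_ja_{T_i,j}$, with constants $\beta_j\le1$ not depending on $T_i$. By convexity of $\TV$, we may condition on the labels as well as on $(\bT,s)$.

Let $\zeta_0$ be the part of the pool with $B_i=1$, let $uF$ be its conditional intensity, and put $\Lambda=n\epsilon\gamma\bar b/(2b)$. By (\ref{target}),
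\begin{equation}\label{selfw}
\E[Wa_{T,1}(y)]=\bar b\qquad\text{for $F$-almost every }y .
\end{equation}
By (\ref{selfw}) and Lemma \ref{ldesign}, both $\sum_{i\in s}B_i\|u_i\|^2$ and $\|u-\Lambda\|^2$ have expectation at most $K\gamma\Lambda$ on $\Omega_N$, with $K$ independent of $\gamma$. Let $\eta^\dagger$ be the pool with $\zeta_0$ replaced by an independent Poisson process $\zeta$ of intensity $\Lambda F$. Lemma \ref{lpois} gives, for the conditional laws,
\begin{equation}\label{blanket}
\E\,\TV(\eta,\eta^\dagger)\le K\sqrt\gamma+o(1).
\end{equation}

Now apply Lemma \ref{lkey} to $\eta^\dagger$, with sums over $i\in s$ such that $B_i=0$. By (\ref{selfw}), $\E[W(\Pi a_{T,1}-a_{T,1})]=0$. Lemmas \ref{ldesign} and \ref{lapprox} then yield
\[
\Big\|\sum_ir_{i,1}\Big\|=o_P(\sqrt n),\qquad \sum_i\|r_{i,j}\|^2=o_P(n),\qquad\sum_i\|a_{i,j}\|^2=O_P(n)\qquad(j=1,2),
\]
and $\sum_i\cN_j(a_{i,j})=o_P(1)$ for $j\ge3$. Since $\Lambda$ is of order $n$, the Cauchy--Schwarz inequality shows that every term of (\ref{key}) is $o_P(1)$. Finally,
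\[
\TV(\eta,\cR\eta)\le2\,\TV(\eta,\eta^\dagger)+\TV(\eta^\dagger,\cR\eta^\dagger).
\]
Take expectations, let $N\to\infty$, and then let $\gamma\to0$.

\emph{Claim 2.} Let $\varphi_N(\eta)$ be the probability that $m$ elements drawn from $\eta$ form a point of $A_m$, with $\varphi_N=1$ if $|\eta|<m$. If $\nu$ is a Poisson process with intensity $n\bar b^\circ F$, then $\E\varphi_N(\nu)\to0$.

Fix $\gamma$ and a partition $\cC^{(l)}$, with $l'$ cells of positive mass, and let $\cR_l$ be the corresponding operator. By Lemma \ref{ldesign}, the cell counts of $\eta^\dagger$ are within $O_P(\sqrt n)$ of the mean counts of $\nu$. Because of the independent summand $\zeta$, each value of the count vector has probability at most $Kn^{-l'/2}$. Within any fixed multiple of $\sqrt n$ from the mean, the corresponding probabilities for $\nu$ are at least a positive multiple of $n^{-l'/2}$. Moreover, $\cR_l\eta^\dagger$ and $\nu$ have the same law given the counts. Hence $\E\varphi_N(\cR_l\eta^\dagger)\to0$.

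By (\ref{blanket}), with $\gamma\to0$, we get $\E\varphi_N(\cR_l\eta)\to0$ for each $l$. The same then holds along some sequence $l_N\to\infty$, and Claim 1 gives $\E\varphi_N(\eta)\to0$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{main}}]
\emph{Claim 1.} The proof has five steps.

\emph{Step 1: the cost of reduction.} The law of $(T,\xi^\circ)$ satisfies H1--H5 with the same $F$; mark its parameters by a circle. In (\ref{sigma2}) write $\sigma^2=I-J$, where $0\le J\le I\le b\bar b\|\chi\|^2$. Then
\[
I^\circ=(1-\epsilon)I+\frac{\epsilon\bar b}{2b}\|\chi\|^2,\qquad J^\circ\ge(1-\epsilon)^2J .
\]
For $F\chi=0$ and $\|\chi\|\le1$ this gives
\[
\sigma^{\circ2}(\chi)\le\bar b\{(1-\epsilon)\delta+\epsilon+\epsilon b\}\le\bar b\max(1,\delta)(1+\epsilon b).
\]
Since $(1-\epsilon)\bar b\le\bar b^\circ\le\bar b$,
\begin{equation}\label{ccirc}
c^\circ:=\frac{\bar b^\circ}{\max(1,\delta^\circ)}\ge\frac{(1-\epsilon)^2}{1+\epsilon b}\,c^*\ge(1-(b+2)\epsilon)c^* .
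\end{equation}
We prove validity for every $c<c^\circ$. In Steps 2--5, $\xi_i$ and $\bar b$ refer to the reduced model, and expectations are taken under $H_N$. The symbol $\tilde O_P$ means $O_P$ up to a fixed power of $k$.

\emph{Step 2: the partitions.} By Lemma \ref{ldesign}, the fractions used in Phase 1 differ from $F(C)$ and $\E[W1_{T\in S}]$ by $\tilde O_P(n^{-1/2})$, uniformly over the cells. The probability that $U/k^2$ separates one of these fractions from the corresponding true mass therefore tends to zero. So we may define $\cC$ and $\cS$ by the true masses. By dominated convergence we may also fix $U$.

The partitions are now deterministic, with at most $k$ cells, each of mass at least $1/(2k^2)$. The rare cells have total mass at most $1/k$. Hence both sequences of partitions are exhaustive.

\emph{Step 3: removing the estimates.} Let $\bF=(F(C))_{C\in\cC}$ and $|\mathbf x|_F^2=\sum_Cx_C^2/F(C)$. Eigenvalues and Hilbert--Schmidt norms of covariance matrices are computed after dividing coordinate $C$ by $\sqrt{F(C)}$. Put
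\[
\bu_i=\bz_i-|\xi_i|\bF,\qquad \bv_i=\E[\bu_i\mid T_i],\qquad \bv^S=\frac{\E[W\bu1_{T\in S}]}{\E[W1_{T\in S}]},
\]
and let $\tilde\bv_i=\bv^S$ when $T_i\in S$. Note that $\E[W\bv]=0$. The vector $\bv_i$ is the image of $a_{T_i,1}$ under a linear contraction, namely centering followed by integration over the cells. By Lemma \ref{lapprox}(i),
\begin{equation}\label{vapprox}
\E[W|\bv|_F^2]\le K,\qquad \E[W|\bv-\tilde\bv|_F^2]\to0 .
\end{equation}
Define
\begin{align*}
\tilde\bF&=\bF+\frac1{\bar b}\Big\{\frac1n\sum_{i\in s}(\bu_i-\bv_i)+\frac1N\sum_{i=1}^NW_i\bv_i\Big\},\\
\Sigma&=\bar b^{-2}\big\{\E[W(\bu-\bv)^{\otimes2}]+f_N\E[W^2\bv^{\otimes2}]\big\}.
\end{align*}
We show that
\begin{equation}\label{oracle}
|\hat\bF-\tilde\bF|_F=o_P(n^{-1/2}),\qquad\|\hat\Sigma-\Sigma\|_{HS}=o_P(1).
\end{equation}

Let $n_S$ be the number of sampled PSUs in $S$. By Lemma \ref{ldesign} and Chebyshev's inequality, the quantities
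\[
\frac{n\omega_S}{n_S}-1,\qquad \hat b-\bar b,\qquad |\hat\bF-\bF|_F,\qquad\frac1n\sum_{i\in s:\,T_i\in S}(\bu_i-\bv^S)
\]
are all $\tilde O_P(n^{-1/2})$. Consequently
\begin{align*}
\hat b(\hat\bF-\bF)&=\sum_S\frac{\omega_S}{n_S}\sum_{i\in s:\,T_i\in S}(\bu_i-\bv^S)+\sum_S\omega_S\bv^S\\
&=\frac1n\sum_{i\in s}(\bu_i-\bv_i)+\frac1n\sum_i\pi_i\bv_i+\frac1n\sum_i(D_i-\pi_i)(\bv_i-\tilde\bv_i)+\tilde O_P(n^{-1}).
\end{align*}
The third term is $o_P(n^{-1/2})$ in the norm $|\cdot|_F$, by Lemma \ref{ldesign} and (\ref{vapprox}). In the second, $\pi_i/n=W_i/(N\bar W)$, and replacing $\bar W$ by $1$ costs $\tilde O_P(N^{-1})$. Replacing $\hat b$ by $\bar b$ costs $\tilde O_P(n^{-1})$. This proves the first part of (\ref{oracle}).

Again by Lemma \ref{ldesign}, $\hat\Sigma$ is within $\tilde O_P(n^{-1/2})$ of the matrix obtained from $\Sigma$ by writing $\tilde\bv$ for $\bv$. That matrix differs from $\Sigma$ by
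\[
\bar b^{-2}\big\{\E[W(\bv-\tilde\bv)^{\otimes2}]+f_N\E[W^2(\tilde\bv^{\otimes2}-\bv^{\otimes2})]\big\}.
\]
Its Hilbert--Schmidt norm tends to zero by (\ref{vapprox}) and the Cauchy--Schwarz inequality. Thus (\ref{oracle}) holds.

Put $\Gamma=\diag\bF-(\lambda/n)\Sigma$. For $\chi$ constant on the cells, $\chi^\top\Sigma\chi=\sigma^2(\chi-F\chi)/\bar b^2$, with $f_N$ in place of $f$. By Lemma \ref{lapprox}(iii), the largest eigenvalue of $\Sigma$ tends to $\delta^\circ/\bar b^\circ\le1/c^\circ$. The eigenvalues of $\Gamma$ therefore lie in $[\theta,1]$ for some $\theta>0$ and all large $N$.

Consider two normal laws, one of which has covariance at least $\theta$ times the identity. By Pinsker's inequality, their distance is at most $K_\theta$ times the sum of the Euclidean distance between the means and the Hilbert--Schmidt distance between the covariances, in any dimension. By (\ref{oracle}), at a cost $o(1)$ we may thus replace the vector drawn in (\ref{alloc}) by
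\[
\mathbf V=\lambda\tilde\bF+\sqrt\lambda\,\mathbf G,\qquad\mathbf G\sim N(0,\Gamma)\text{ independent of the data.}
\]
The sum $\sum_{i\in s}\bu_i$ is a function of the cell counts of $\eta$. Hence \emph{the allocation now depends on the data only through $\bT$, $s$ and these counts}.

\emph{Step 4: the law of the allocation.} If $|\varphi|\le1$, the function $\mathbf x\mapsto\E\varphi(\mathbf x+\mathbf G)$ has third directional derivatives bounded by $K\theta^{-3/2}$ along directions with $|\cdot|_F=1$, whatever the dimension. The summands of $\sqrt\lambda(\tilde\bF-\bF)$ indexed by $i\in s$ have norm at most $Kk/\sqrt n$. Given $(\bT,s)$ they are independent and centered. By Lindeberg's argument, replacing them one at a time by normal vectors with the same covariances changes the conditional law of $\mathbf V$ by at most $Kk^3/\sqrt n$ in total variation.

By Lemma \ref{ldesign}, $n^{-1}\sum_{i\in s}\V(\bu_i\mid T_i)$ is within $\tilde O_P(n^{-1/2})$ of $\E[W(\bu-\bv)^{\otimes2}]$. At a further cost $o(1)$ we may use the latter matrix. The normal vector just introduced is then independent of $(\bT,s)$.

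The remaining $N$ summands are i.i.d.\ and centered, with norm at most $Kk\sqrt n/N$. Replacing them by normal vectors costs at most $Kk^3/\sqrt n$. The covariances add up to $\lambda^2\Sigma/n+\lambda\Gamma=\lambda\diag\bF$, so
\[
\TV\big(\mathbf V,\ N(\lambda\bF,\lambda\diag\bF)\big)\to0 .
\]
A rounded $N(x,x)$ variable is within $Kx^{-1/2}$ in total variation of a Poisson variable with mean $x$; this is the limiting case of the bound for Bernoulli sums in \cite[Chapter 7]{CGS}. Since $\sum_C(\lambda F(C))^{-1/2}\le Kk^2/\sqrt n$, the $M_C$ are jointly within $o(1)$ of independent Poisson variables with means $\lambda F(C)$.

Uniformly in $C$, we have $\eta(C)=n\bar bF(C)(1+o_P(1))$, and $c<\bar b^\circ$. So $0\le M_C\le\eta(C)$ for all $C$, with probability tending to one.

\emph{Step 5: conclusion.} The modified Phase 2 is a Markov kernel applied to $(\bT,s,\eta)$. By Claim 1 of Proposition \ref{pool}, we may apply it to $(\bT,s,\cR\eta)$ instead, at a cost $o(1)$. The cell counts are unchanged, and so is the allocation. Given these, the points selected in the cells $C$ are now independent draws from $F(\cdot\mid C)$. By Step 4 they form, up to an error $o(1)$, a Poisson process with intensity $\lambda F$. This process has at least $m$ points with probability tending to one. On that event, $m$ of its points taken in random order have law $F^m$.

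\medskip
\emph{Claim 2.} We return to the unreduced model, with quantities computed under $H$. By (\ref{sigma2}) and the density of bounded functions, there is a bounded $\chi$ such that
\[
F\chi=0,\qquad\|\chi\|=1,\qquad c\sigma^2>\bar b^2,\qquad\text{where }\sigma^2=\sigma^2(\chi).
\]
Write $v=v_\chi$, so that $\E[Wv(T)]=0$. Let $G$ be the law of $T$, and $Q_t$ that of $\xi$ given $T=t$. Define $H_N$ by
\[
dG_N=(1+n^{-1/2}f_NWv)\,dG,\qquad dQ_{N,t}\propto\exp\{n^{-1/2}\xi(\chi)\}\,dQ_t .
\]
Uniformly,
\[
\frac{dH_N}{dH}=1+n^{-1/2}\{f_NWv(T)+\xi(\chi)-v(T)\}+O(n^{-1}),
\]
so $H_N\to H$. Let $F_N$ be its target. Then $dF_N/dF=1+n^{-1/2}\psi_N$, with $\psi_N$ centered and uniformly bounded. By (\ref{target}) and (\ref{sigma}), $F(\psi_N\chi)=\sqrt nF_N\chi\to\sigma^2/\bar b$. Hence $\liminf\|\psi_N\|\ge\sigma^2/\bar b$. Writing $\mathcal A$ for the Hellinger affinity, we obtain
\begin{equation}\label{affout}
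\limsup\mathcal A(F^m,F_N^m)\le\exp\{-c\sigma^4/(8\bar b^2)\}<\exp(-\sigma^2/8).
\end{equation}

The design is the same kernel under both laws. The affinity between the two laws of the data is therefore
\[
\mathcal A(G,G_N)^N\ \E'\prod_{i\in s}\mathcal A(Q_{T_i},Q_{N,T_i}),
\]
where under $\E'$ the $T_i$ are i.i.d.\ with law proportional to $\sqrt{dG\,dG_N}$. The first factor tends to $\exp(-f\E[W^2v^2]/8)$. Uniformly in $t$,
\[
\log\mathcal A(Q_t,Q_{N,t})=-\frac{\V(\xi(\chi)\mid T=t)}{8n}+O(n^{-3/2}).
\]
For bounded $h$, H2, H3 and the law of large numbers give $n^{-1}\E'\sum_{i\in s}h(T_i)\to\E[Wh(T)]$. By Jensen's inequality, the affinity of the data is thus at least $\exp(-\sigma^2/8)-o(1)$.

A Markov kernel cannot decrease the affinity, and the affinity is uniformly continuous with respect to total variation. If both $e_N(H)$ and $e_N(H_N)$ tended to zero, we would contradict (\ref{affout}).

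\medskip
\emph{Claim 3.} By Step 3, $\min(\hat b,1/\hat\kappa)\to c^\circ$ in probability. For almost every value of $U'$, the number $(1-\epsilon)c^\circ$ is not on the grid. Given such a value, with probability tending to one $\hat c$ equals a constant $c(U')$ in $[(1-\epsilon)^2c^\circ,(1-\epsilon)c^\circ]$. Steps 2--5 apply to this constant. Integrating over $U'$ gives the assertion on the law of the output, and (\ref{ccirc}) gives the bound on $m$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{corkish}}]
Here $W=1$ and $\bar b=b$. For centered $\chi$ we have $v_\chi=0$ and
\[
\sigma^2(\chi)=b\|\chi\|^2+b(b-1)\E[\chi(Y_1)\chi(Y_2)],
\]
which gives $\delta$. In the normal model, expand $\chi$ in orthonormal Hermite polynomials, with coefficients $\chi_l$. Then $\E[\chi(Y_1)\chi(Y_2)]=\sum_{l\ge1}\rho^l\chi_l^2$, so $\rho_*=\rho$.

The function $a_{t,1}$ is constant. For $j\ge2$, $a_{t,j}$ is a multiple of the density of $N(0,R_j)$ with respect to $N(0,I)$, where $R_j$ is the equicorrelation matrix. Its $q$-th power is integrable if and only if $qR_j^{-1}-(q-1)I$ is positive definite. For $q=j/(j-1)$ this means $1+(j-1)\rho<j$, which holds because $\rho<1$.
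\end{proof}

\end{document}
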